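\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[round,comma]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\spa}{\mathbb{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\skn}{\mathcal{SN}}
\newcommand{\der}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{definition}\newtheorem{defi}{Definition}
\theoremstyle{plain}\newtheorem{theo}{Theorem}\newtheorem{prop}{Proposition}

\begin{document}

\title{The extremal skew-$t$ exponent function derived from a Gaussian regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The extremal skew-$t$ process is the max-stable process generated by a skew-normal random field. Beranger, Padoan and Sisson showed that its exponent function is a weighted sum of non-central extended skew-$t$ distribution functions. We give a short proof of their theorem, for every dimension and all parameter values, in which no multivariate integral is evaluated. Weighting a Gaussian vector by a power of one coordinate turns that coordinate into a chi variable and leaves the regression residuals unchanged. After one linear substitution, each term of the exponent function is then the conditional probability that defines the skew-$t$ distribution. All parameters can be read off from this substitution.
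\end{abstract}

\section{Introduction}

Max-stable processes describe the pointwise maxima of many independent random fields, and models for them are usually specified through a spectral construction \citep{dehaan1984,schlather2002}. A process $\{U(s)\}_{s\in\spa}$, $\spa\subseteq\R^k$, with $\nu$-Fr\'echet margins $\exp(-x^{-\nu})$, $x>0$, is max-stable if, for every $N$, the pointwise maximum of $N$ independent copies of $U$ has the same finite-dimensional distributions as $N^{1/\nu}U$. At sites $s_j$, $j\in I=\{1,\ldots,d\}$, one writes
$$
\Pr\{U(s_j)\le x_j,\ j\in I\}=\exp\{-V(x)\},\qquad x\in(0,\infty)^d,
$$
and calls $V$ the exponent function. Likelihood-based inference needs $V$ in an explicit form.

A Gaussian spectral field gives the extremal-$t$ process. \citet{opitz2013} established this by a domain of attraction argument, taking the exponent function from \citet{niko2009}. A skew-normal spectral field gives the extremal skew-$t$ process, whose exponent function is the main result of \citet[Theorem 1]{bps2017}. Their proof finds the marginal distributions and moments of the field, and integrates its density over $d-1$ coordinates to obtain a $d$-variate normal distribution function. It then evaluates the remaining integral with the probability integrals of \citet{dutt1973}, and identifies the outcome with reference to \citet{jama2009}.

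The closest later work concerns extremal functions. Their distribution is obtained by weighting the spectral field by its value at one site and dividing by that value (\citealp{dombry2013}; see also \citealp{dieker2015}). \citet[Proposition 7]{deo2016} express this distribution through a Student process for the extremal-$t$ model, and \citet[Proposition 1]{bss2021} through a non-central extended skew-$t$ process for the extremal skew-$t$ model. The exponent function can be deduced from the latter proposition, which then carries the whole difficulty. To our knowledge both propositions are proved by changing variables in a joint density and integrating out one coordinate, although we have not been able to re-examine the appendices containing those proofs.

In this paper we replace the integrations by an identity between events. We apply the weight to the underlying Gaussian vector, where it changes only one of three independent variables, and we keep the skewness as a conditioning event throughout. The proof needs no marginal or conditional skew-normal distributions, no matrix inverse and no Jacobian, and the normalising constants cancel.

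The theorem is not new, and neither are the separate ingredients. Splitting $V$ according to the largest coordinate is also the first step of \citet{bps2017}, and the weight is the one used for extremal functions. That a power weight shifts the shape of a gamma variable is classical, and it can be seen in the logistic and Dirichlet examples of \citet[Propositions 8--10]{deo2016}. The description of skewed distributions by conditioning is taken from \citet{azzalini1996}, \citet{arellano2006} and \citet{arellano2010}. Our contribution is the short proof obtained by combining them in this order.

Section \ref{sec:prelim} writes the two families of distributions in conditional form. Section \ref{sec:spectral} states the theorem and comments on its parameters, and Section \ref{sec:disc} is a brief discussion. The proofs are in the Appendix. Numbered results of other papers are cited as in their arXiv versions.

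\section{Preliminaries on skew-normal and skew-$t$ distributions}\label{sec:prelim}

Inequalities between vectors are componentwise, $y^+=\max(y,0)$, and correlation matrices are positive definite. We write $\phi_d(\cdot;\bar\Omega)$ for the density of $\cN_d(0,\bar\Omega)$ and $\Phi$ for the standard normal cumulative distribution function (cdf).

\subsection{The skew-normal distribution}

Let $\bar\Omega=(\omega_{ij})$ be a $d\times d$ correlation matrix, $\alpha\in\R^d$ and $\tau\in\R$. The (extended) skew-normal distribution $\skn_d(\bar\Omega,\alpha,\tau)$ has density proportional to $\phi_d(y;\bar\Omega)\Phi(\alpha^\top y+\tau)$. If $X\sim\cN_d(0,\bar\Omega)$ and $X_0\sim\cN(0,1)$ are independent, then
\begin{equation}\label{eq:sn}
(X\mid B)\sim\skn_d(\bar\Omega,\alpha,\tau),\qquad B=\{X_0-\tau\le\alpha^\top X\},
\end{equation}
because $\Pr(B\mid X)=\Phi(\alpha^\top X+\tau)$.

By a skew-normal random field we mean any field whose distributions at finitely many distinct sites are of this form, as is assumed in Theorem 1 of \citet{bps2017}. The parameters $(\bar\Omega,\alpha,\tau)$ may depend on the sites. How the field was constructed plays no role.

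\subsection{The non-central extended skew-$t$ distribution}

Let $\Sigma$ be a $p\times p$ correlation matrix and let $n>0$ be real. Consider three \emph{independent} variables
\begin{equation}\label{eq:triple}
W\sim\cN_p(0,\Sigma),\qquad X_0\sim\cN(0,1),\qquad S>0\ \text{ with density }\propto s^{n-1}e^{-ns^2/2},
\end{equation}
so that $nS^2\sim\chi^2_n$. For $\lambda\in\R^p$, the non-central $t$ cdf $T_p(\cdot;\Sigma,\lambda,n)$ is by definition the cdf of $(W+\lambda)/S$. When $p=1$ we write $T(\cdot;\lambda,n)$.

\begin{defi}[\citealp{bps2017}, Definition 1]\label{def:st}
The non-central extended skew-$t$ distribution with correlation matrix $\Sigma$, slant $a\in\R^p$, extension $b\in\R$, non-centrality $\kappa\in\R$ and $n$ degrees of freedom has cdf
\begin{equation}\label{eq:ratio}
\Psi_p(u;\Sigma,a,b,\kappa,n)=
\frac{T_{p+1}\left\{\begin{pmatrix}u\\ b/c\end{pmatrix};
\begin{pmatrix}\Sigma&-\Sigma a/c\\ -a^\top\Sigma/c&1\end{pmatrix},
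\begin{pmatrix}0\\ \kappa/c\end{pmatrix},n\right\}}{T(b/c;\kappa/c,n)},
\qquad u\in\R^p,
\end{equation}
where $c=(1+a^\top\Sigma a)^{1/2}$.
\end{defi}

The matrix in \eqref{eq:ratio} is the covariance matrix of $(W,(X_0-a^\top W)/c)$. So the denominator is the probability that $X_0+\kappa-a^\top W\le bS$, and the numerator is the probability that $W\le uS$ as well. In other words, Definition \ref{def:st} reads
\begin{equation}\label{eq:st}
\Psi_p(u;\Sigma,a,b,\kappa,n)=\Pr\bigl(W\le uS\ \big|\ X_0+\kappa\le a^\top W+bS\bigr).
\end{equation}

\citet{bps2017} also specify this distribution by a density. The proof of the theorem does not use the density, but we verify that the two specifications agree, so that nothing rests on an assertion of that paper.

\begin{prop}[Density]\label{pro:density}
Let $t_p(\cdot;\Sigma,n)$ be the central $t$ density, that is, the density of $W/S$. The cdf \eqref{eq:ratio} has density
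$$
\frac{t_p(z;\Sigma,n)}{T(b/c;\kappa/c,n)}\;
T\left\{(a^\top z+b)\sqrt{\frac{n+p}{n+z^\top\Sigma^{-1}z}};\ \kappa,\ n+p\right\},\qquad z\in\R^p.
$$
Proof in Appendix \ref{ap:density}.
\end{prop}

\section{Exponent function of the extremal skew-$t$ process}\label{sec:spectral}

Fix $\nu>0$. Let $Y$ be a skew-normal random field on $\spa$ and put $m^+(s)=\E[\{Y^+(s)\}^\nu]$. This moment is positive and finite, since a skew-normal density is positive and is bounded by a multiple of a normal density. Let $R_1,R_2,\ldots$ be the points of a Poisson process on $(0,\infty)$ with intensity $\nu r^{-\nu-1}\der r$. Independently of these points, take independent copies $Y^{(1)},Y^{(2)},\ldots$ of $Y$, and set
\begin{equation}\label{eq:U}
U(s)=\sup_{\ell\ge1}\ R_\ell\,\{Y^{(\ell)}(s)\}^+\big/\{m^+(s)\}^{1/\nu},\qquad s\in\spa.
\end{equation}
For given sites $s_1,\ldots,s_d$ and $x\in(0,\infty)^d$ we use the abbreviations
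$$
I_j=I\setminus\{j\},\qquad x_j^\circ=x_j\{m^+(s_j)\}^{1/\nu},\qquad \sigma_{ij}=(1-\omega_{ij}^2)^{1/2}.
$$

\begin{theo}[\citealp{bps2017}, Theorem 1]\label{teo:main}
The process \eqref{eq:U} is max-stable with $\nu$-Fr\'echet margins. If $d\ge2$ and $(Y(s_j))_{j\in I}\sim\skn_d(\bar\Omega,\alpha,\tau)$, then its exponent function at these sites is
\begin{equation}\label{eq:V}
V(x)=\sum_{j=1}^d x_j^{-\nu}\,
\Psi_{d-1}\bigl(u_j;\bar\Omega_j^\circ,\alpha_j^\circ,\tau_j^\circ,\kappa_j^\circ,\nu+1\bigr),
\qquad
u_j=\left(\frac{\sqrt{\nu+1}}{\sigma_{ij}}\Bigl(\frac{x_i^\circ}{x_j^\circ}-\omega_{ij}\Bigr)\right)_{i\in I_j},
\end{equation}
where
$$
\bar\Omega_j^\circ=\left(\frac{\omega_{il}-\omega_{ij}\omega_{lj}}{\sigma_{ij}\sigma_{lj}}\right)_{i,l\in I_j},\quad
\alpha_j^\circ=(\sigma_{ij}\alpha_i)_{i\in I_j},\quad
\tau_j^\circ=\sqrt{\nu+1}\,\sum_{i\in I}\omega_{ij}\alpha_i,\quad
\kappa_j^\circ=-\tau.
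$$
Moreover, with $c_j=(1+\alpha_j^{\circ\top}\bar\Omega_j^\circ\alpha_j^\circ)^{1/2}$,
\begin{equation}\label{eq:m}
m^+(s_j)=\frac{2^{(\nu-2)/2}\,\Gamma\{(\nu+1)/2\}}{\sqrt\pi}\cdot
\frac{T(\tau_j^\circ/c_j;-\tau/c_j,\nu+1)}{\Phi\{\tau(1+\alpha^\top\bar\Omega\alpha)^{-1/2}\}}.
\end{equation}
Proof in Appendix \ref{ap:main}.
\end{theo}

When $\alpha=0$ the conditioning event in \eqref{eq:st} involves $X_0$ alone and can be dropped. Then \eqref{eq:V} is the extremal-$t$ exponent function of \citet{niko2009} and \citet{opitz2013}.

One parameter needs a comment. \citet{bps2017} give the values of the parameters in their proof (Appendix A.4 of the arXiv version). These agree with the values above, except that the non-centrality is printed as $-\tau/c_j$. That is the rescaled quantity $\kappa/c$ which appears inside the $t$ cdfs in \eqref{eq:ratio}. The parameter $\kappa$ itself is $-\tau$, as it is in \citet[Proposition 1]{bss2021}.

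The distinction can matter when $\tau\ne0$. Take $d=2$, $\omega_{12}=0$ and $\alpha=(0,1)^\top$. Then $c_1=\sqrt2$ and $c_2=1$, so only the first term of \eqref{eq:V} is affected. As $x_2/x_1\to0$, the cdf in this term, evaluated with non-centrality $\kappa$, tends to
$$
\Pr(W\le0\mid X_0+\kappa\le W)
=\frac{\Pr(X_0+W\le X_0-W\le-\kappa)}{\Pr(X_0-W\le-\kappa)}
=\tfrac12\Phi(-\kappa/\sqrt2),
$$
because $X_0+W$ and $X_0-W$ are independent $\cN(0,2)$ variables. Hence $\kappa=-\tau$ and $\kappa=-\tau/c_1$ give different functions $V$.

\section{Discussion}\label{sec:disc}

The proof accounts for each feature of \eqref{eq:V}. There are $\nu+1$ degrees of freedom because $y^\nu e^{-y^2/2}$, $y>0$, is proportional to the $\chi_{\nu+1}$ density. In the conditioning event $B$, the part of $\alpha^\top X$ explained by $X_j$ supplies the extension parameter, the residual part supplies the slant, and the constant $-\tau$ supplies the non-centrality.

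The skew-$t$ form of the extremal functions is a consequence of the argument. In the notation of Appendix \ref{ap:main} we have $X_i/X_j=\omega_{ij}+\sigma_{ij}(\nu+1)^{-1/2}W_i/S$, and under $P_j(\cdot\mid B)$ the vector $W/S$ has the cdf that appears in the $j$th term of \eqref{eq:V}. Also, since $\bar\Omega$ is never inverted, the proof applies unchanged to singular correlation matrices with $|\omega_{ij}|<1$ for $i\ne j$, provided that \eqref{eq:sn} and \eqref{eq:st} are taken as the definitions of the two families.

\appendix
\section{Appendix: Proofs}

\subsection{Proof of Proposition \ref{pro:density}}\label{ap:density}

This is the usual calculation for skew-$t$ densities \citep[cf.][]{azzalini2003}. Put $Z=W/S$ and $q=z^\top\Sigma^{-1}z$. By \eqref{eq:st}, we need the density of $Z$ given the event $C=\{(X_0+\kappa)/S\le a^\top Z+b\}$. By Bayes' formula it is $t_p(z;\Sigma,n)\Pr(C\mid Z=z)/\Pr(C)$, where $\Pr(C)=T(b/c;\kappa/c,n)$.

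The pair $(Z,S)$ is independent of $X_0$ and has density proportional to $s^{n+p-1}e^{-(n+q)s^2/2}$. Given $Z=z$, the variable $S\{(n+q)/(n+p)\}^{1/2}$ therefore has the density in \eqref{eq:triple} with $n+p$ in place of $n$. Hence $\Pr(C\mid Z=z)=T[(a^\top z+b)\{(n+p)/(n+q)\}^{1/2};\kappa,n+p]$. \qed

\subsection{Proof of Theorem \ref{teo:main}}\label{ap:main}

\paragraph{The Poisson construction.}
Independent, identically distributed marks attached to a Poisson process give a Poisson process whose intensity is the product of the original intensity and the mark distribution \citep[Ch.~5]{kingman1993}. Mark $R_\ell$ by $M_\ell=\max_j\{Y^{(\ell)}(s_j)\}^+/x_j^\circ$. The number of $\ell$ with $R_\ell M_\ell>1$ is then Poisson with mean $\E(M_1^\nu)$, and it is zero exactly when $U(s_j)\le x_j$ for all $j$. With $X$, $X_0$ and $B$ as in \eqref{eq:sn}, this gives
\begin{equation}\label{eq:Emax}
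V(x)=\E\Bigl\{\max_{j\in I}\,(X_j^+/x_j^\circ)^\nu\Bigm| B\Bigr\},
\qquad (x_j^\circ)^\nu=x_j^\nu\,\E\{(X_j^+)^\nu\mid B\}.
\end{equation}
For $d=1$ we get $V(x)=x^{-\nu}$, and in general $NV(N^{1/\nu}x)=V(x)$. So $U$ is max-stable with $\nu$-Fr\'echet margins.

\paragraph{Weighting.}
Let $A_j=\{X_i/x_i^\circ\le X_j/x_j^\circ\text{ for all }i\in I_j\}$, and define a probability measure by $P_j(D)=\E\{(X_j^+)^\nu\one_D\}/\E\{(X_j^+)^\nu\}$. Ties have probability zero because $|\omega_{ij}|<1$ for $i\neq j$, so almost surely exactly one $A_j$ occurs. Hence \eqref{eq:Emax} becomes
\begin{equation}\label{eq:split}
V(x)=\sum_{j=1}^d x_j^{-\nu}\,\frac{\E\{(X_j^+)^\nu\one_{A_j\cap B}\}}{\E\{(X_j^+)^\nu\one_B\}}
=\sum_{j=1}^d x_j^{-\nu}\,P_j(A_j\mid B).
\end{equation}

\paragraph{Regression.}
Fix $j$, put $n=\nu+1$, and define $S$ and $W=(W_i)_{i\in I_j}$ by
\begin{equation}\label{eq:reg}
X_j=\sqrt n\,S,\qquad X_i=\omega_{ij}\sqrt n\,S+\sigma_{ij}W_i,\quad i\in I_j.
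\end{equation}
Under the original measure, $W$, $X_0$ and $S$ are jointly normal and mutually uncorrelated, hence independent. Here $W\sim\cN_{d-1}(0,\bar\Omega_j^\circ)$, and $S$ has density proportional to $e^{-ns^2/2}$. Passing to $P_j$ multiplies their joint law by a constant times $(s^+)^{n-1}$, which alters only the factor belonging to $S$. Under $P_j$, therefore, $(W,X_0,S)$ is exactly the triple \eqref{eq:triple} with $\Sigma=\bar\Omega_j^\circ$. Substituting \eqref{eq:reg} into the two events gives
$$
A_j=\{W\le u_jS\},\qquad B=\{X_0-\tau\le\alpha_j^{\circ\top}W+\tau_j^\circ S\}.
$$
By \eqref{eq:st}, $P_j(A_j\mid B)=\Psi_{d-1}(u_j;\bar\Omega_j^\circ,\alpha_j^\circ,\tau_j^\circ,-\tau,\nu+1)$, so \eqref{eq:split} is \eqref{eq:V}.

Finally, $m^+(s_j)=\E\{(X_j^+)^\nu\}\,P_j(B)/\Pr(B)$. This is \eqref{eq:m}: the first factor is half the $\nu$th absolute moment of $\cN(0,1)$, the probability $P_j(B)$ is the denominator of \eqref{eq:ratio} for the parameters just found, and $\Pr(B)=\Phi\{\tau(1+\alpha^\top\bar\Omega\alpha)^{-1/2}\}$. \qed

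\end{document}
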